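# Placebo Discontinuity Design without a Placebo Outcome

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singh and Stewart (2025) correct a manipulated regression discontinuity design (RDD) using a placebo treatment and a placebo outcome. We ask whether the density of the running variable can do the work of the placebo outcome. It can when manipulation rescales each type's density by one factor below the cutoff and another above it, as retaking an exam does. For a bounded scalar confounder, a complete placebo treatment then identifies the effect, with no confounding bridge and an unknown noise distribution. In the linear case, the kink in the log density replaces the placebo discontinuity. Our estimator reweights the untreated side until the density is smooth. We derive minimax rates, with thresholds for when the usual $n^{-2/5}$ rate survives the loss of the placebo outcome.

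## 1 Introduction

RDD compares units on the two sides of a cutoff, and it fails when they sort across it (Hahn et al., 2001). Researchers look for sorting in two places: placebo outcomes, and the density of the running variable (McCrary, 2008).

Singh and Stewart (2025) turn the first diagnostic into a correction. Their placebo discontinuity design (PDD) has a running variable $D$, an unobserved confounder $U$, a placebo treatment $Z$ and a placebo outcome $W$. Under a partially linear confounding bridge, the effect is $\tau^y_{\rm rdd}-(\tau^w_{\rm rdd})^\top\gamma_-$: the jump in the outcome minus a weighted jump in $W$. The density of $D$ is not used to make the correction.

We ask whether this second diagnostic can replace $W$. We show that it can under *proportional manipulation*, which lets the density jump by an arbitrary factor for each value of $(U,Z)$ but preserves its shape on each side. There are three contributions.

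First, the effect is identified from $(Y,D,Z)$. We keep the exclusion, continuity, overlap and completeness conditions of PDD, and drop both $W$ and the bridge. The noise in the running variable may have any unknown positive continuous density that is analytic or has tails lighter than exponential.

Second, the derivatives of the density at the cutoff behave as placebo outcomes. This gives a reweighting estimator, and a closed formula in the linear case.

Third, we find the price of discarding $W$. With finitely many types, each additional type costs one derivative of the density. With a continuum of types and Gaussian noise, the rate depends on the growth order of the outcome regression, and the threshold for $n^{-2/5}$ is order $5/2$. A bounded bridge for a Gaussian placebo outcome implies order at most $2$. In that model, observing the placebo outcome cannot improve the rate.

The closest identification result is by Miao et al. (2023). They use one complete auxiliary variable and *assume* that the joint law of treatment and confounder is identified up to relabeling, as in factor models and normal mixtures. We prove this property at the cutoff, for one manipulated scalar with unknown noise. Hu and Schennach (2008) would need a third conditionally independent measurement, and $Y$ cannot serve because $D$ affects it directly. Our proof borrows the no-common-zeros idea of blind deconvolution (Xu et al., 1995) and a half-line uniqueness argument in the spirit of Ostrovskii (1985). Reading a log-density slope as a posterior mean is Tweedie's formula (Efron, 2011). Our weights are related to treatment bridges (Cui et al., 2024), which are ordinarily learned from $W$. The Gaussian rates use moment matching, as in Cai and Low (2011) and Wu and Yang (2020).

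Within RDD, Gerard et al. (2020) and Ishihara and Sawada (2020) use the density jump to bound the effect. Card et al. (2015) use a density kink as a specification test. Eckles et al. (2025) balance a latent variable using a known law of $D$ given that variable. Here that law is unknown and discontinuous, and the effect is point identified.

Section 2 gives an example. Sections 3, 4 and 5 treat identification, estimation, and rates and inference. Section 6 discusses limitations. Proofs are in the appendices.

## 2 Example: Retaking an exam

A student of ability $U$ scores $U$ plus noise with density $g$, and passes if the score is at least zero. Let $\bar g(u)$ be the probability of failing. A student who fails retakes once with probability $\lambda(U,Z)$, where $Z$ is distance to the test center. The new score replaces the old one, so a student who knows her ability and cares only about passing has no reason to condition on her margin of failure. The researcher sees only the final score $D$, whose density is
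$$
f(d\mid u,z)=g(d-u)\times\begin{cases}1-\lambda(u,z)+\lambda(u,z)\bar g(u),&d<0,\\ 1+\lambda(u,z)\bar g(u),&d\ge0.\end{cases}
$$

The jump depends on ability, so standard RDD fails (Ishihara and Sawada, 2020). However, the *slope* of the log density is $g'(-u)/g(-u)$ on both sides of the cutoff. This is a function of ability that neither treatment nor $Z$ can move, which is the defining property of a placebo outcome.

**Remark 1 (Other behavior).** The same form arises when attrition depends on $(U,Z)$ and on passing. It also arises from continuous effort. Let $D=u+\sigma(B_1+\int_0^1e_t\,dt)$ for a Brownian motion $B$, with adapted effort maximizing $\mathbb E[V(u,z)1\{D\ge0\}-\frac12\int_0^1e_t^2dt]$. The value is $\log\mathbb E\exp(V1\{u+\sigma B_1\ge0\})$, and expected cost is at least the relative entropy of the law of $D$ with respect to $N(u,\sigma^2)$ (Boué and Dupuis, 1998; Lehec, 2013, Proposition 1 and Theorem 9). By the Gibbs principle, optimal effort therefore tilts $N(u,\sigma^2)$ by $e^{V(u,z)1\{d\ge0\}}$. ◁

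## 3 Identification: The density as a placebo outcome

### 3.1 Notation

The design is sharp, with $A=1\{D\ge0\}$. Potential outcomes lie in $[0,1]$ and may depend directly on $D$. Write
$$\mu_a(d,u)=\mathbb E\{Y(a)\mid D=d,U=u\},\qquad \mu(u)=\mu_0(0,u).$$
As in PDD, the target is the effect on units just above the cutoff:
$$\tau_0=\theta_1-\theta_0,\qquad \theta_a=\lim_{d\downarrow0}\mathbb E\{Y(a)\mid D=d\}.$$
The window $I$ is $[-1,1]$ or $\mathbb R$, with negative and positive halves $I_-$ and $I_+$. The density of $D$ is $f$. For bounded $q$, the following functions are observable:
$$F_q(d)=f(d)\,\mathbb E\{q(Z)\mid D=d\},\qquad H_q(d)=f(d)\,\mathbb E\{q(Z)Y\mid D=d\}.$$

### 3.2 Assumptions

**Assumption 1 (Exclusion and continuity).** For $|D|\le1$, $\mathbb E(Y\mid D,U,Z)=\mu_A(D,U)$. Each $\mu_a(\cdot,u)$ is continuous at $0$.

**Assumption 2 (Proportional manipulation).** For $d\in I_\pm$,
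$$f(d\mid u,z)=a_\pm(u,z)f_0(d\mid u).$$
The function $k(d,u)=f_0(d\mid u)/f_0(0\mid u)$ is positive, continuous in $d$, and bounded for $|d|\le1$. The measures $m_\pm(du,dz)=a_\pm(u,z)f_0(0\mid u)\,\mathbb P(du,dz)$ are finite and nonzero.

The factors $a_\pm$ are unknown and otherwise unrestricted. The measure $m_\pm$ has mass $f(0\pm)$, and after normalization it is the law of $(U,Z)$ given $D=0\pm$. By dominated convergence,
$$
F_q(d)=\int k(d,u)q(z)\,dm_\pm\ \ (d\in I_\pm),\qquad H_q(0-)=\int\mu q\,dm_-,\qquad \theta_0=\frac{\int\mu\,dm_+}{f(0+)}.\tag{1}
$$
Since $\theta_1=\mathbb E(Y\mid D=0+)$, the problem is to recover $\theta_0$.

**Assumption 3 (Overlap and completeness).** The $U$-marginals of $m_+$ and $m_-$ are mutually absolutely continuous. On each side, any bounded $\varphi$ with $\mathbb E\{\varphi(U)\mid D=0\pm,Z\}=0$ almost surely is itself zero almost surely.

Assumptions 1 and 3 are the PDD conditions that do not involve $W$, stated at the cutoff. Assumption 2 replaces those that do.

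### 3.3 Main identification result

**Theorem 1 (Identification without a placebo outcome).** Suppose Assumptions 1–3 hold and $U$ is real and bounded. Suppose one of the following holds for an unknown positive continuous function $g$.

- (a) *Light tails.* $f_0(d\mid u)=g(d-u)$, $I=\mathbb R$, and $\int e^{t|x|}g(x)\,dx<\infty$ for every $t$.
- (b) *Analytic noise.* $f_0(d\mid u)=g(d-u)$, and $g$ is a real analytic density.
- (c) *Exponential family.* $f_0(d\mid u)\propto g(d)e^{ud}$.

Then, within that model, the law of $(Y,D,Z)$ determines $\tau_0$. It also determines $m_\pm$ and the type-specific effect $\mu_1(0,u)-\mu_0(0,u)$, up to a translation of $U$.

Case (a) needs no differentiability. Cases (b) and (c) need only a bounded window. Case (c) covers Gaussian noise of unknown variance, after rescaling $U$, together with any continuous distortion of the density that is common to all types.

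Completeness is used twice. Usually it recovers the outcome regression once the latent law is known. Here it also recovers the latent law. A complete family of compactly supported distributions has no common convolution factor other than a translation, so whatever the observed densities share must be noise.

**Remark 2 (Exponential tails do not suffice).** Take Laplace noise, $U\in\{-2,-1\}$, and binary $Y$ with $\mu_1$ constant. Then $k(d,u)=e^{-d}$ for both types when $d>0$. The data depend on $m_+$ only through its $Z$-marginal, so $\theta_0$ is not identified unless $\mu$ is constant. ◁

## 4 Estimation: Reweighting until the density is smooth

The proof of Theorem 1 recovers the latent law. Our estimator avoids that step.

### 4.1 A confounding bridge from the density

Suppose $k(\cdot,u)$ has $J$ continuous derivatives on $[-1,1]$, bounded uniformly in $u$. Put $S_j(u)=\partial_d^jk(0,u)$, so $S_0=1$. For a bounded weight $q$, define the signed measure $\nu_q$ and the observable *gaps* $G_j(q)$ by
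$$\int\varphi\,d\nu_q=\int\varphi(u)q(z)\,dm_--\int\varphi(u)\,dm_+,\qquad G_j(q)=F_q^{(j)}(0-)-f^{(j)}(0+).$$
Thus $\nu_q$ is the imbalance in $U$ that remains after reweighting the left side.

**Lemma 1 (Factuals).** Under Assumption 2, $F_q^{(j)}(0\pm)=\int S_jq\,dm_\pm$ and $G_j(q)=\int S_j\,d\nu_q$ for $j\le J$.

So $G_j(q)$ is the imbalance we would measure in a placebo outcome with conditional mean $S_j(U)$. We say there is a *density bridge of order $J$* if $\mu=\sum_{j\le J}c_jS_j$ for some constants $c_j$.

**Example 1 (Finitely many types).** If there are $J+1$ types whose densities $f_0(\cdot\mid u)$ have a nonzero Wronskian at $0$, every $\mu$ has a density bridge of order $J$. No location structure is needed. ◁

**Example 2 (Gaussian noise).** If $f_0(\cdot\mid u)$ is $N(u,\sigma^2)$, then $S_j(u)=\sigma^{-j}\mathrm{He}_j(u/\sigma)$ is a Hermite polynomial. A bridge of order $J$ means that $\mu$ is a polynomial of degree at most $J$. An outcome that is linear in $U$, as in the leading PDD example, has $J=1$. ◁

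**Proposition 1 (Reweighting).** Suppose Assumptions 1 and 2 hold with a density bridge of order $J$. If $G_0(q)=\dots=G_J(q)=0$, then
$$\theta_0=\frac{\mathbb E\{q(Z)Y\mid D=0-\}}{\mathbb E\{q(Z)\mid D=0-\}}.$$
Under Assumption 3, such a bounded $q$ exists.

### 4.2 Algorithm

Split $2n$ independent observations into two folds of size $n$. Let $P_l$ be the Legendre polynomials shifted to $[0,1]$. For a degree $p\ge J$ and width $b$, set
$$K_j(d)=\frac{1\{0\le d\le b\}}{b^{j+1}}\sum_{l=j}^p(2l+1)P_l^{(j)}(0)P_l(d/b),\qquad v_j=\frac{(p+1)^2(2p^2/b)^j}{j!}.$$
By orthogonality, $\int K_j\varphi=\varphi^{(j)}(0)$ for polynomials $\varphi$ of degree at most $p$.

1. On the first fold, compute
$$\hat G_j(q)=\frac1n\sum_i\{(-1)^jK_j(-D_i)q(Z_i)-K_j(D_i)\}.$$
Choose $\hat q$ in a given class $\mathcal Q$ to minimize $\max_{j\le J}|\hat G_j(q)|/v_j$, to within $1/n$.

2. Let $K$ be the kernel $K_0$ with degree $2$ and width $h=n^{-1/5}$. On the second fold, compute
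$$\hat\theta_1=\frac{\sum_iK(D_i)Y_i}{\sum_iK(D_i)},\qquad \hat\theta_0=\frac{\sum_iK(-D_i)\hat q(Z_i)Y_i}{\sum_iK(-D_i)\hat q(Z_i)}.$$
Clip each to $[-1,2]$, setting it to $0$ if undefined. Report $\hat\tau=\hat\theta_1-\hat\theta_0$.

The first step uses neither outcomes nor the noise law. It is a convex program when $\mathcal Q$ is convex.

### 4.3 Equivalence: RDD with a kink adjustment

**Proposition 2 (Kink adjustment).** Suppose Assumptions 1 and 2 hold with a density bridge of order $1$, and $Z$ is a bounded scalar. If the denominator below is nonzero, then
$$\tau_0=\tau^y_{\rm rdd}-\kappa\gamma,\qquad \kappa=(\log f)'(0+)-(\log f)'(0-),\qquad\gamma=\frac{\mathrm{Cov}(Z,Y\mid D=0-)}{\partial_d\,\mathbb E(Z\mid D=d)|_{d=0-}}.$$

This is the PDD formula with $W$ eliminated. The kink replaces the placebo discontinuity, and the slope of $Z$ in the running variable replaces the first stage.

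**Remark 3 (Jump versus kink).** Let $r(u)$ be the density of the $U$-marginal of $m_+$ with respect to that of $m_-$. Taking moments at $D=0-$, the jump $f(0+)/f(0-)$ equals $\mathbb E\,r$, while $\kappa=\mathrm{Cov}(r,S_1)/\mathbb E\,r$. If $r$ is monotone and $S_1$ is strictly increasing, then $\kappa=0$ forces $r$ to be constant. Standard RDD is then valid for every $\mu$, however large the jump. ◁

## 5 Optimal rates and inference

Let $\|\cdot\|_s$ be the Hölder norm on $[-1,1]$. It bounds $\lceil s\rceil-1$ derivatives and the Hölder constant of the last one.

**Assumption 4 (Regularity).** We have $f(0\pm)\in[1/M,M]$ and $\|\mu_a(\cdot,u)\|_2\le M$. The class $\mathcal Q$ is fixed and uniformly bounded. For independent random signs $\varepsilon_i$ and any points $z_1,\dots,z_N$, it satisfies $\mathbb E\sup_{q\in\mathcal Q}|\sum_i\varepsilon_iq(z_i)|\le C\sqrt N$.

Examples are bounded combinations of finitely many bounded features and, for real $Z$, the ball $\{q:\sup|q|+\mathrm{TV}(q)\le M\}$. Upper bounds below hold for every such $\mathcal Q$. Lower bounds are for this ball, with $M$ sufficiently large.

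Write $R_n(\mathcal P)=\inf_{\tilde\tau}\sup_{\mathcal P}\mathbb E|\tilde\tau-\tau_0|$, where $\tilde\tau$ uses the $2n$ observations of $(Y,D,Z)$.

### 5.1 Bridges of finite order

Let $\mathcal P_{J,s}$ contain the structures satisfying Assumptions 1, 2 and 4 on $I=[-1,1]$ such that:

- $\|k(\cdot,u)\|_s\le M$;
- there is a density bridge of order $J$ with $|c_j|\le M$;
- some $q^*\in\mathcal Q$ has $G_j(q^*)=0$ for $j\le J$.

**Theorem 2 (One derivative per type).** For $s>J\ge1$,
$$R_n(\mathcal P_{J,s})\asymp n^{-2/5}+n^{-(s-J)/(2s+1)}.$$
The estimator attains this rate with $p=\lceil s\rceil-1$ and $b=n^{-1/(2s+1)}$. The lower bound holds among structures with $J+1$ types that satisfy Assumption 3. If we know only that $\|k(\cdot,u)\|_J\le M$, then Assumptions 1–4 with $J+1$ types do not identify $\tau_0$.

The usual RDD rate is therefore available exactly when $s\ge5J+2$.

### 5.2 A continuum of types

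We now drop the finite order bridge. For $\rho>0$, let $\mathcal G_\rho(I)$ contain the structures satisfying Assumptions 1, 2 and 4 on $I$ such that:

- $f_0(\cdot\mid u)$ is $N(u,\sigma^2)$, with $|U|\le M$ and unknown $\sigma\in[1/M,M]$;
- $\mu$ agrees with an entire function satisfying $|\mu(\zeta)|\le M\exp(M|\zeta|^\rho)$;
- some $q^*\in\mathcal Q$ has $G_j(q^*)=0$ for all $j$.

Since the $S_j$ span the polynomials, the last condition says $\nu_{q^*}=0$. This is the treatment bridge condition of proximal inference, which here is a property of the observed law of $(D,Z)$. For instance, suppose $Z=U+N(0,1)$ does not affect manipulation and $a_+/a_-=1+\Phi(u)$. Then $q^*(z)=1+1\{z>0\}$.

**Theorem 3 (Minimax exponent).** Let $\beta=1$ if $I=\mathbb R$ and $\beta=1/2$ if $I=[-1,1]$. Then
$$c\,n^{-2/5}+n^{-\beta/\rho-o(1)}\le R_n\{\mathcal G_\rho(I)\}\le C\,n^{-2/5}+n^{-\beta/\rho+o(1)}.$$
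With $\Lambda=\log n/\log\log n$, the estimator attains the upper bound using $p=\lceil\log n\rceil$, $J=\lceil\beta\Lambda\rceil$ and $b=\Lambda^{\beta-1/2}$. These choices do not depend on $\sigma$ or $\rho$.

The condition that $\mu$ be entire looks strong, but PDD already imposes it when the placebo outcome is Gaussian.

**Corollary 1 (A Gaussian placebo outcome is redundant).** Suppose $W\mid D,U\sim N(\alpha_0+\alpha_1U,\omega^2)$ with $\omega>0$. Suppose the PDD bridge condition $\mu_0(d,U)=\mathbb E\{h_-(d,W)\mid D=d,U\}$ holds just below the cutoff for a bounded $h_-$, and Assumption 1 holds. Then $\mu$ satisfies the growth condition with $\rho=2$ and some $M$. On $\mathcal G_2(\mathbb R)$, the estimator has risk $O(n^{-2/5})$ without using $W$, and observing $W$ or even $U$ cannot improve this rate.

The bridge $h_-$ may be arbitrarily nonlinear, whereas the PDD estimator is shown to be consistent only for partially linear bridges.

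### 5.3 Bias corrected inference

The second step uses a quadratic kernel at the local linear bandwidth. This is the counterpart of robust bias correction with equal bandwidths (Calonico et al., 2014). Define
$$\hat s^2=\frac{\sum_iK(D_i)^2(Y_i-\hat\theta_1)^2}{\{\sum_iK(D_i)\}^2}+\frac{\sum_iK(-D_i)^2\hat q(Z_i)^2(Y_i-\hat\theta_0)^2}{\{\sum_iK(-D_i)\hat q(Z_i)\}^2}.$$

**Theorem 4 (Limit distribution).** Consider $\mathcal P_{J,s}$ with $s>5J+2$, or $\mathcal G_\rho(I)$ with $\rho<5\beta/2$. Restrict to structures with $\|\mu_a(\cdot,u)\|_3\le M$ and $\mathrm{Var}(Y\mid D=d)\ge1/M$ on $[0,1]$. Uniformly over these, $\hat s$ is of order $n^{-2/5}$ in probability and $(\hat\tau-\tau_0)/\hat s\to N(0,1)$ in distribution.

No correction for estimating the weight is needed, and $q^*$ need not be unique.

## 6 Discussion

Under proportional manipulation, the running variable carries its own placebo outcomes. A researcher who has a placebo treatment can then identify the effect, and under the conditions above can estimate it at the ordinary RDD rate.

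Our assumptions and those of PDD are not nested. Assumption 2 excludes placebo treatments that shift the baseline score, and in general it excludes manipulation that depends on distance to the cutoff differently across types. Recording the best of several scores (see Hait, 2026) also generally violates it. In those settings a placebo outcome remains valuable.

Theorem 1 covers more models than our rate results do, and we give no rate for its full generality. The exponent in Theorem 3 is exact, but when $\rho\ge5\beta/2$ the bounds match only up to a factor $n^{o(1)}$.

## References

Boué, M. and Dupuis, P. (1998). A variational representation for certain functionals of Brownian motion. *Ann. Probab.* 26.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.

Calonico, S., Cattaneo, M. D. and Titiunik, R. (2014). Robust nonparametric confidence intervals for regression-discontinuity designs. *Econometrica* 82.

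Card, D., Lee, D. S., Pei, Z. and Weber, A. (2015). Inference on causal effects in a generalized regression kink design. *Econometrica* 83.

Cui, Y., Pu, H., Shi, X., Miao, W. and Tchetgen Tchetgen, E. (2024). Semiparametric proximal causal inference. *JASA* 119.

Eckles, D., Ignatiadis, N., Wager, S. and Wu, H. (2025). Noise-induced randomization in regression discontinuity designs. *Biometrika* 112.

Efron, B. (2011). Tweedie's formula and selection bias. *JASA* 106.

Gerard, F., Rokkanen, M. and Rothe, C. (2020). Bounds on treatment effects in regression discontinuity designs with a manipulated running variable. *Quant. Econ.* 11.

Hahn, J., Todd, P. and van der Klaauw, W. (2001). Identification and estimation of treatment effects with a regression-discontinuity design. *Econometrica* 69.

Hait, S. (2026). Maximum scores and treatment feedback in regression discontinuity designs. arXiv:2611.20322.

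Hu, Y. and Schennach, S. M. (2008). Instrumental variable treatment of nonclassical measurement error models. *Econometrica* 76.

Ishihara, T. and Sawada, M. (2020). Manipulation-robust regression discontinuity designs. arXiv:2009.07551.

Koosis, P. (1988). *The Logarithmic Integral I*. Cambridge University Press.

Lehec, J. (2013). Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* 49. arXiv:1006.3028.

McCrary, J. (2008). Manipulation of the running variable in the regression discontinuity design: A density test. *J. Econometrics* 142.

Miao, W., Hu, W., Ogburn, E. L. and Zhou, X.-H. (2023). Identifying effects of multiple treatments in the presence of unmeasured confounding. *JASA* 118.

Ostrovskii, I. V. (1985). Generalization of the Titchmarsh convolution theorem and the complex-valued measures uniquely determined by their restrictions to a half-line. *Lecture Notes in Math.* 1155.

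Singh, R. and Stewart, M. (2025). Placebo discontinuity design. arXiv preprint, revised July 2026.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48.

Xu, G., Liu, H., Tong, L. and Kailath, T. (1995). A least-squares approach to blind channel identification. *IEEE Trans. Signal Process.* 43.

## Appendix A. Identification proof

For a finite nonzero measure $\pi$ of $(u,z)$ with $|u|\le M$, define $\pi^q(B)=\int1_B(u)q(z)\,d\pi$. Call $\pi$ *complete* if any bounded $\varphi$ with $\int\varphi\,d\pi^q=0$ for all bounded $q$ vanishes $\pi^1$-almost everywhere. Assumption 3 says that $m_\pm$ are complete.

**Lemma A.1 (No common factor).** Let $\pi$ and $\tilde\pi$ be complete, with $\pi^q*\tilde\pi^1=\pi^1*\tilde\pi^q$ for all bounded $q$. Then $\tilde\pi$ is a positive multiple of a translate of $\pi$ in $u$.

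*Proof.* The transforms $L_q(\zeta)=\int e^{\zeta u}d\pi^q$ and $\tilde L_q$ are entire of exponential type. By hypothesis, $\tilde L_q=RL_q$ for the meromorphic function $R=\tilde L_1/L_1$.

Fix $\zeta\in\mathbb C$. Since $e^{\zeta u}$ never vanishes, completeness applied to its real and imaginary parts gives a $q$ with $L_q(\zeta)\ne0$. So $R$ has no pole at $\zeta$. Likewise some $\tilde L_q(\zeta)\neq0$, so $R(\zeta)\ne0$.

Hence $L_1$ and $\tilde L_1$ have the same zeros with multiplicity, and Hadamard's factorization gives $R(\zeta)=ce^{t\zeta}$. As $R>0$ on the real line, $c>0$ and $t$ is real. Uniqueness of Laplace transforms, applied for each $q$, finishes the proof. ∎

**Lemma A.2 (Half-line uniqueness).** Let $g$ be as in Theorem 1(a), and let $\nu$ be a compactly supported finite signed measure. If $g*\nu=0$ on a half-line, then $\nu=0$.

*Proof.* By reflection, assume the half-line extends to $-\infty$. Put $g_0=g1_{(-\infty,0]}$. The integrable function $g_0*\nu$ equals $g*\nu=0$ far to the left and vanishes far to the right. Its Laplace transform is therefore of exponential type.

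That transform is the product of the transform of $\nu$ and $T(\zeta)=\int e^{\zeta x}g_0(x)\,dx$, which is entire by the tail condition. Lindelöf's theorem states that an entire quotient of entire functions of exponential type has exponential type (Koosis, 1988, Section III.B). So if $\nu\ne0$, then $T$ has exponential type. But $T(-t)\ge e^{tx}\int_{-\infty}^{-x}g$ for all $t,x>0$, and $g>0$. This is a contradiction. ∎

*Proof of Theorem 1.* Take two structures with the same observed law, and mark the second with tildes. They share $F_q$ on $I_\pm$ and the limits $H_q(0\pm)$. Let $w(u)=g(-u)$ in cases (a) and (b), and $w=1$ in case (c). The measures $\pi_\pm=m_\pm/w$ are complete, because $w$ is bounded above and away from zero on $[-M,M]$.

1. *Cross relation.* Fix a side and put $\nu=\pi^q*\tilde\pi^1-\pi^1*\tilde\pi^q$. We show $\nu=0$.

   In cases (a) and (b), (1) gives $g*\pi^q=\tilde g*\tilde\pi^q$ on that side, for every $q$. At any point whose $M$-neighborhood satisfies these identities,
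   $$g*\nu=\tilde g*\tilde\pi^q*\tilde\pi^1-\tilde g*\tilde\pi^1*\tilde\pi^q=0.$$
   In case (a), this holds on a half-line and Lemma A.2 applies. In case (b), the identities extend to $\mathbb R$ by analyticity, so $g*\nu\equiv0$. The Fourier transform of $g$ is nonzero near the origin and that of $\nu$ is entire, so $\nu=0$.

   In case (c), $F_q/F_1=L_q/L_1=\tilde L_q/\tilde L_1$ on an interval. Hence $L_q\tilde L_1=L_1\tilde L_q$ everywhere, and $\nu=0$.

2. *Aligning the sides.* By Lemma A.1, $\tilde\pi_\pm$ is $c_\pm$ times the translate of $\pi_\pm$ by some $t_\pm$. By overlap, $\pi^1_+$ and $\pi^1_-$ have the same compact support, and so do $\tilde\pi^1_+$ and $\tilde\pi^1_-$. Thus $t_+=t_-$. Translating $\tilde U$ preserves the model and $\tilde\tau_0$, so we may take $t_\pm=0$.

3. *Latent laws.* Equality of $F_q(0\pm)$ gives $\int(w-c_\pm\tilde w)\,d\pi^q_\pm=0$ for all $q$. By completeness, $w=c_\pm\tilde w$ almost everywhere, so $\tilde m_\pm=m_\pm$.

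4. *Outcomes.* Equality of $H_q(0-)$ and completeness give $\tilde\mu=\mu$ almost everywhere under $m_-$, and hence under $m_+$. The same argument above the cutoff identifies $\mu_1(0,\cdot)$. By (1), $\tilde\tau_0=\tau_0$. ∎

## Appendix B. Reweighting proofs

Lemma 1 follows by differentiating (1) under the integral.

*Proof of Proposition 1.* By (1), every bounded $q$ satisfies
$$F_q(0-)=f(0+)+\int d\nu_q,\qquad H_q(0-)=\theta_0f(0+)+\int\mu\,d\nu_q.\tag{2}$$
The two integrals equal $G_0(q)$ and $\sum_jc_jG_j(q)$, which gives the formula.

For existence, write $S=(S_0,\dots,S_J)^\top$. The vectors $\int Sq\,dm_-$ form a linear subspace of $\mathbb R^{J+1}$. If $x$ is orthogonal to it, completeness gives $x^\top S=0$ under $m_-$, and overlap gives $x^\top\int S\,dm_+=0$. So $\int S\,dm_+$ lies in the subspace. ∎

*Proof of Proposition 2.* By Lemma 1, $(\log f)'(0\pm)=\mathbb E(S_1\mid D=0\pm)$. The quotient rule shows that the denominator of $\gamma$ is $\mathrm{Cov}(Z,S_1\mid D=0-)$. Since $\mu=c_0+c_1S_1$, we get $\gamma=c_1$ and $\theta_0-\mathbb E(Y\mid D=0-)=c_1\kappa$. ∎

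## Appendix C. Upper bounds and inference

Constants and $o(1)$ terms are uniform over the class considered. Write $\nu=\nu_{\hat q}$ and $\Delta=|\int d\nu|+|\int\mu\,d\nu|$.

**Lemma C.1 (First step).** Suppose $[-b,b]\subseteq I$ and $f\le C$ there. Let $\alpha$ bound the degree $p$ Taylor remainders at $0$ of $F_q$ on $[-b,0)$, for all $q\in\mathcal Q$, and of $f$ on $(0,b]$. Suppose some $q^*\in\mathcal Q$ has $G_j(q^*)=0$ for $j\le J$. Then $\xi=\max_{j\le J}|G_j(\hat q)|/v_j$ satisfies
$$\mathbb E\xi\le4\alpha+C(J+1)(nb)^{-1/2}+1/n.$$

*Proof.* We have $|P_l|\le1$ on $[0,1]$ and
$$|P_l^{(j)}(0)|=\frac{(l+j)!}{j!\,(l-j)!}\le\frac{(2p^2)^j}{j!}.$$
Hence $|K_j|\le v_j/b$, and the bias of $\hat G_j(q)$ is at most $2v_j\alpha$.

Let $N$ count the observations in $[-b,b]$, so $\mathbb EN\le Cnb$. Symmetrization, the contraction principle and Assumption 4 give
$$\mathbb E\sup_q|\hat G_j(q)-\mathbb E\hat G_j(q)|\le\frac{Cv_j}{nb}\,\mathbb E\sqrt N\le Cv_j(nb)^{-1/2}.$$
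Comparing $\hat q$ with $q^*$ gives $\xi\le2\max_j\sup_q|\hat G_j(q)-G_j(q)|/v_j+1/n$. ∎

**Lemma C.2 (Second step).** If $\|k(\cdot,u)\|_s\le C$, then $\mathbb E|\hat\tau-\tau_0|\le C(n^{-\min(2,s)/5}+\mathbb E\Delta)$.

*Proof.* Condition on the first fold. After division by $n$, the numerator $x$ and denominator $y$ of $\hat\theta_0$ estimate $H_{\hat q}(0-)$ and $F_{\hat q}(0-)$. Their biases are $O(h^{\min(2,s)})$ and their variances are $O(1/(nh))$. Moreover,
$$|\hat\theta_0-\theta_0|\le4M\{|x-\theta_0f(0+)|+|y-f(0+)|\}.$$
Indeed, if $|y-f(0+)|\ge1/(2M)$ this follows from clipping, and otherwise $y\ge1/(2M)$. Now apply (2). The same argument handles $\hat\theta_1$, without $\Delta$. ∎

*Upper bound in Theorem 2.* Here $\alpha\le Cb^s$, $(nb)^{-1/2}=b^s$ and $v_j\le Cb^{-J}$. The bridge and Lemma C.1 give $\mathbb E\Delta\le Cb^{s-J}$. Apply Lemma C.2. When $s<2$ we have $J=1$ and $s/5\ge(s-1)/(2s+1)$, so the term $n^{-s/5}$ is absorbed. ∎

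*Upper bound in Theorem 3.* We use $\Lambda^\Lambda=n^{1+o(1)}$ and $(C\log\log n)^{C\Lambda}=n^{o(1)}$. For both values of $\beta$, we have $1\le b^2\le\Lambda$ and $\Lambda/b=\Lambda^{1/(2\beta)}$.

1. *Gaps.* Here $k(\zeta,u)=\exp\{(u\zeta-\zeta^2/2)/\sigma^2\}$, which is bounded for real $\zeta$. On each side, $F_q$ extends to an entire function bounded by $Ce^{C|\zeta|^2}$. Cauchy's estimate at radius $2b$ gives
$$\alpha\le Ce^{4Cb^2}2^{-p}\le n^{-\log2+o(1)}.$$
Since $\log2>1/2$, Lemma C.1 yields $\mathbb E\xi\le n^{-1/2+o(1)}$.

2. *Moments.* By Lemma 1,
$$\int e^{u\zeta/\sigma^2}d\nu=e^{\zeta^2/(2\sigma^2)}\sum_{j\ge0}G_j(\hat q)\frac{\zeta^j}{j!}.$$
Truncating the sum at $J$ does not change the Taylor coefficients of order $i\le J$. On $|\zeta|=b$, the truncated sum is at most
$$\xi(p+1)^2\sum_{j\le J}\frac{(2p^2)^j}{(j!)^2}\le\xi(p+1)^2\Big(\frac{\sqrt2\,ep}{J}\Big)^{2J}=\xi\,n^{o(1)},$$
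using $\sum_{j\le J}x^j/j!\le(ex/J)^J$ for $x\ge J$. Cauchy's estimate and $i!\le(2\Lambda)^i$ then give
$$\Big|\int u^i\,d\nu\Big|\le\xi\,n^{o(1)}\Lambda^{i/(2\beta)},\qquad i\le J.$$

3. *Imbalance.* By Cauchy's estimate at radius $\Lambda^{1/\rho}$, the $i$th Taylor coefficient of $\mu$ is at most $Me^{M\Lambda}\Lambda^{-i/\rho}$ in modulus. The terms with $i\le J$ therefore contribute at most $\xi\,n^{(1/2-\beta/\rho)_++o(1)}$ to $|\int\mu\,d\nu|$. Since $|U|\le M$ and $\nu$ has bounded total variation, the remaining terms contribute at most
$$Ce^{M\Lambda}(M\Lambda^{-1/\rho})^J=n^{-\beta/\rho+o(1)}.$$

Thus $\mathbb E\Delta\le n^{-\min(1/2,\,\beta/\rho)+o(1)}$, and Lemma C.2 finishes the proof. ∎

*Proof of Theorem 4.* Take any sequence of structures in the class. The bounds above give $\Delta=o_p(n^{-2/5})$, and $\|k(\cdot,u)\|_3\le C$ in both classes. Put
$$X_i^+=K(D_i)(Y_i-\theta_1),\qquad X_i^-=K(-D_i)\hat q(Z_i)(Y_i-\theta_0),\qquad X_i=X_i^+-X_i^-.$$

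1. *Normality.* Condition on the first fold. By (2), the means of $X_i^\pm$ are $O(h^3+\Delta)=o_p(n^{-2/5})$. Also $|X_i|\le C/h$ and $X_i^+X_i^-=0$ almost surely. The conditional second moment $V_n$ of $X_i$ lies in $[c/h,C/h]$, where the lower bound uses the variance condition. Since $nh\to\infty$, Lindeberg's theorem gives $\sum_iX_i/\sqrt{nV_n}\to N(0,1)$.

2. *Linearization.* Both denominators, divided by $n$, equal $f(0+)+o_p(1)$. Clipping is inactive with probability tending to one. Hence $\hat\tau-\tau_0=\sum_iX_i/\{nf(0+)\}+o_p(n^{-2/5})$.

3. *Variance.* The conditional variance of $hn^{-1}\sum_iX_i^2$ is $O(1/(nh))$. Replacing $\theta_a$ by $\hat\theta_a$ changes this average by $o_p(1)$. So $n\hat s^2f(0+)^2/V_n\to1$ in probability. ∎

## Appendix D. Lower bounds

We use Le Cam's bound (Tsybakov, 2009, Theorem 2.2). If two structures in a class have effects $\delta$ apart, and one observation has Kullback–Leibler or $\chi^2$ divergence at most $1/(10n)$, then $R_n\ge c\delta$.

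In every construction, $Y$ is binary and $D$ is supported on $I$. Unless stated otherwise, $\mu_1=1/2$ and $\mu_0(d,u)=\mu(u)$. Let $\psi$ be smooth on $[0,\infty)$, equal to $1$ near $0$ and to $0$ on $[1,\infty)$.

### D.1 Theorem 2

1. *Baseline.* Let $U,Z\in\{0,\dots,J\}$ and $m_\pm(u,z)=m(u,z)\propto1+1\{u=z\}$. Set $k(d,0)=1$, and $k(d,u)=1+d^u/4$ for $u\ge1$. Set
$$\mu(u)=\tfrac14+\tfrac12\,1\{u=J\}=\tfrac14S_0(u)+\tfrac2{J!}S_J(u).$$

2. *Alternative.* Choose $\psi$ with $\int_0^1x^J\psi(x)\,dx=0$. Put $b=n^{-1/(2s+1)}$ and $\delta=cb^{s-J}$. In $m_+$, move mass $\delta m(0,z)$ from $(0,z)$ to $(J,z)$ for each $z$. For $d>0$, replace $k(d,0)$ by
$$1-\frac{\delta}{1-\delta}\,\frac{d^J}4\,\{1-\psi(d/b)\}.$$

3. *Membership.* The change in $k$ vanishes near $0$, so the $S_j$ and the bridge are unchanged. By scaling, its Hölder norm is $O(\delta b^{J-s})=O(c)$. Both matrices $m_\pm$ are positive and invertible. So Assumption 3 holds, and a uniformly bounded step function $q^*$ solves $\nu_{q^*}=0$.

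4. *Comparison.* The observed law is unchanged below the cutoff. Above it, the density of $(D,Z)$ changes by $\delta m(0,z)d^J\psi(d/b)/4$, which integrates to zero. The $\chi^2$ divergence is $O(\delta^2b^{2J+1})=O(c^2/n)$, while $\theta_0$ changes by $\delta/(2J+2)$. For small $c$, this gives the term $n^{-(s-J)/(2s+1)}$.

5. *Nonidentification.* Repeat step 2 with $\delta=1/2$ and $\psi$ replaced by $0$. The two observed laws coincide and the effects differ, while $\|k(\cdot,u)\|_J$ stays bounded. ∎

### D.2 Theorem 3

1. *Baseline.* Let $\sigma=1$ and $U,Z\in[0,1]$. Let $m_\pm$ be a normalizing constant $c_0$ times the sum of the uniform laws on the square and on its diagonal. For a large integer $N$, set
$$\mu(u)=\tfrac12+\epsilon u^N,\qquad \epsilon=\tfrac14(e\rho/N)^{N/\rho}.$$
Since $x^Ne^{-x^\rho}\le\{N/(e\rho)\}^{N/\rho}$ for $x\ge0$, we have $|\mu(\zeta)|\le e^{|\zeta|^\rho}$.

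2. *Alternative.* Add $c_0N^{-1}P_N(u)\,du\,dz$ to $m_+$, and rescale both $m_\pm$ by a common constant to restore total probability one. The weight $q^*=1+P_N/N$ on $[0,1]$ solves $\nu_{q^*}=0$. Its supremum and total variation are each at most $2$.

3. *Divergence.* Before rescaling, the density of $(D,Z)$ at $d>0$ changes by $c_0N^{-1}e^{-d^2/2}\int_0^1e^{ud}P_N(u)\,du$. As $P_N$ is orthogonal to polynomials of lower degree, the integral is at most $e^dd^N/N!$ in modulus. The baseline density there is at least $c_0e^{-d^2/2}$. The mean squared relative change is thus at most
$$\frac{C}{(N!)^2}\int_{I_+}e^{-x^2/4}x^{2N}dx\le C4^N(N!)^{-1/\beta}=:\eta.$$
Here the integral is $4^N\Gamma(N+\frac12)$ when $I=\mathbb R$, and at most $1$ otherwise. The total mass is within $\sqrt\eta$ of $1$, so for $\eta\le1/4$ the $\chi^2$ divergence after rescaling is at most $4\eta$.

4. *Separation.* Take the least $N$ with $\eta\le1/(40n)$. Then $N=o(\log n)$ and $N^N=n^{\beta+o(1)}$. Since
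$$\int_0^1u^NP_N(u)\,du=\frac{(N!)^2}{(2N+1)!}\ge\frac{4^{-N}}{2N+1},$$
$\theta_0$ changes by at least $\epsilon4^{-N}/\{2N(2N+1)\}=n^{-\beta/\rho-o(1)}$. ∎

### D.3 The term $n^{-2/5}$ and Corollary 1

Take either baseline with $\mu=1/2$, and replace $\mu_1=1/2$ by $1/2+ch^2\psi(|d|/h)$. Assumption 4 still holds, $\tau_0$ changes by $ch^2$, and the divergence is $O(c^2h^5)=O(c^2/n)$. This remains true if we also observe $U$ and a Gaussian $W$ drawn independently given $U$. It completes Theorems 2 and 3, and proves the last claim of Corollary 1.

For the first claim of Corollary 1, let $\phi_\omega$ be the $N(0,\omega^2)$ density. The bridge condition reads
$$\mu_0(d,u)=\int h_-(d,w)\,\phi_\omega(w-\alpha_0-\alpha_1u)\,dw.$$
Since $|\phi_\omega(x+iy)|=\phi_\omega(x)e^{y^2/(2\omega^2)}$, the right side is entire in $u$ and bounded by $\sup|h_-|\exp\{\alpha_1^2|u|^2/(2\omega^2)\}$. By Montel's theorem, along some sequence $d\uparrow0$ it converges to an entire function with the same bound. By Assumption 1, the limit equals $\mu(U)$ almost surely. Theorem 3 with $\beta=1$ and $\rho=2$ gives the risk bound. ∎
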